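# Correlated and Misperceived Failures in All-Pay Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewenberg, Lev, Bachrach and Rosenschein solved the common-value all-pay auction in closed form when bidders fail independently and agree on the failure probabilities. We ask whether exact solvability survives when either assumption is dropped.

If the bidders share a prior, it survives arbitrary correlation. Every equilibrium divides the bid range into finitely many phases, and the same bidder profits arise in an equilibrium with piecewise algebraic bid distributions. For rational data, an exact equilibrium can be computed, and one can decide whether some equilibrium has bidder profits in a given closed semialgebraic set. We give no bound on the running time. The finiteness results extend to price competition with arbitrary consideration sets, for equilibria with positive revenues.

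If failures are independent but the bidders hold different, commonly known beliefs about them, exact solvability is lost. With rational participation probabilities, zero allowed, equilibrium profits can encode the fixed points of any computable self-map of a cube. One such auction has equilibria but no computable equilibrium, and the question about profits becomes undecidable.

## 1 Introduction

Someone who enters a programming contest spends her effort before learning who else has turned up. Lewenberg et al. (2017) modeled this as an all-pay auction in which each bidder may fail to participate. They found the equilibrium explicitly and read off everyone's profit from it.

Their solution rests on two assumptions, and their own examples strain both. The first is that failures are independent, although a storm or a server outage removes several bidders at once. The second is that everyone agrees on the failure probabilities, although a bidder may misrepresent her reliability or secretly sabotage a rival. They list interdependent participation as a direction for future work, and they treat false beliefs only for a single manipulator facing unsuspecting rivals.

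Without these assumptions it is unclear whether an equilibrium can be written down at all. The auction has finitely many parameters, but a strategy is a distribution on a continuum. Bidders might enter and leave the competition infinitely often as the bid rises. We show that the two assumptions play very different roles.

* **Independence is unnecessary.** Under any common prior on the set of participants, every equilibrium has finitely many phases. In each phase, each bidder either places no bids or is indifferent throughout. Every equilibrium profit vector is attained by semialgebraic strategies (Theorem 1). For rational data this gives exact algorithms (Theorem 3). The same holds for all-pay auctions with finitely many correlated types and either positive private values or a pure common value (Corollary 1).
* **Agreement cannot simply be dropped.** Keep independent failures and the common value 1, but let bidder $i$ believe that $j$ participates with a rational probability $p_{ij}\in[0,1)$. There is such an auction in which every equilibrium has infinitely many phases and gives some bidder an uncomputable profit (Theorem 4 and Corollary 3).

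Under a common prior, the bidders' winning probabilities are the partial derivatives of one polynomial. An equilibrium is then a path of greedy coordinate ascent, and our main technical result is that such a path has finitely many phases (Theorem 2). Without a common prior, influence can run in one direction around a cycle. This lets us build a clock that ticks infinitely often within a bounded range of bids.

Section 2 discusses earlier work and Section 3 defines the models. Section 4 treats a common prior and Section 5 treats false beliefs. The longer proofs are in the appendix.

## 2 Related Work

Baye et al. (1996) characterized the all-pay auction with complete information. McAfee and McMillan (1987) studied auctions with a random number of bidders. For finitely many correlated types, Siegel (2014) and Rentschler and Turocy (2016) construct equilibria with two bidders, under monotonicity and symmetry assumptions respectively. Existence of equilibrium is known in much greater generality (Haimanko, 2023).

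The closest work concerns sellers competing for buyers who each consider only some of them. Armstrong and Vickers (2022) solve several classes of these markets. Babaioff et al. (2013) studied the case in which a buyer considers at most two sellers. They asked whether equilibrium supports are finitely describable, and also raised the case of hypergraphs. Hajiaghayi and Shin (2026) settled the first question for graphs: every equilibrium revenue vector is attained with at most $2^n$ price intervals. Their proof interpolates linearly between points of an equilibrium, which works because the constraints are linear. The constraints become nonlinear once three competitors can meet. We prove finiteness for all hypergraphs, though without a bound like theirs. Condition (E4) below is the all-pay counterpart of an identity they use.

For first-price auctions with discrete bids, equilibrium computation is PPAD-complete under subjective priors (Filos-Ratsikas et al., 2023) and under a correlated common prior (Chen et al., 2026). For exact equilibria of all-pay auctions with continuous bids, our results separate these two kinds of prior. Richter and Wong (1999) found economies with no computable equilibrium, using general computable utility functions. Our input is only a rational matrix.

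Several ideas are borrowed. Choosing a point of least slope on each level set is a device from the study of tame gradient systems (Kurdyka, 1998; Daniilidis and Drusvyatskiy, 2017). Two recent preprints treat non-oscillation of gradient trajectories (arXiv:2612.21513 and arXiv:2612.33902); we do not use them. Our clock adapts the cycling reflection problems of Bernard and El Kharroubi (1991) and Gamarnik and Katz (2010). Searching for integer roots along an oscillating curve goes back to Richardson (1968).

## 3 Model

There are $n$ bidders and one item, worth 1 to each of them. A random set $S$ of bidders participates. A participant knows only that she is present, and she submits and pays a bid $b_i\ge0$. The highest bidders in $S$ share the item equally, and an absent bidder gets 0. A strategy of bidder $i$ is the CDF $F_i$ of her bid.

### 3.1 Independent Failures

Suppose the bidders participate independently, with probabilities $0<p_1\le\dots\le p_n$ and $p_{n-1}<1$. Lewenberg et al. (2017) show that the equilibrium is unique and that each participant earns $\lambda=\prod_{j<n}(1-p_j)$. The range $[0,1-\lambda]$ splits into at most $n-1$ intervals. On each of them, every $F_i$ is constant or is an affine function of a root of $\lambda+x$.

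### 3.2 Correlated Failures

Let $S$ occur with probability $\alpha_S$, and let $c_i=\sum_{S\ni i}\alpha_S>0$. Bidder $i$'s ex ante utility from bidding $x$ is
$$U_i(x)=\sum_{S\ni i}\alpha_S\,\mathbb E[\text{share won by the bid }x\text{ against }S\setminus\{i\}]-c_ix .$$
Our proofs use only that $\alpha_S\ge0$ and $c_i>0$. We call any game of this form a *weighted auction*, and write $u_i$ for bidder $i$'s equilibrium profit.

Put $A=\sum_{S\ne\emptyset}\alpha_S$, and fix a rational $\bar b>0$ with $c_i\bar b\ge A$ for all $i$. No bid above $\bar b$ is optimal. Define
$$P(F)=\sum_S\alpha_S\prod_{j\in S}F_j,\qquad W_i(x)=\partial_iP(F(x)).$$
Thus $W_i(x)$ is the weight that $i$ wins if all ties go her way, and
$$U_i(x)\le W_i(x)-c_ix=\lim_{y\downarrow x}U_i(y).\tag{1}$$

### 3.3 Misperceived Failures

An *auction with subjective failures* is given by a commonly known matrix $(p_{ij})$. Bidder $i$ believes that each $j\ne i$ participates independently with probability $p_{ij}$. If all ties go her way, the bid $x$ earns her
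$$\prod_{j\ne i}\bigl(1-p_{ij}+p_{ij}F_j(x)\bigr)-x .$$
Actual ties are split equally, as before. In equilibrium, each bidder plays a best reply under her own beliefs. Her profit is her expected utility under those beliefs, given that she participates. Section 3.1 is the case $p_{ij}=p_j$.

## 4 Bidders with a Common Prior

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. A semialgebraic CDF has finitely many algebraic pieces, and its support has finitely many components.

### 4.1 Equilibrium Properties

Consider the following conditions on a profile $F$ and a vector $u$. The first three are required for every $i$.

* **(E1)** $W_i(x)\le u_i+c_ix$ for all $x\ge0$.
* **(E2)** $F_i$ is continuous on $[0,\infty)$, and is constant near each $x>0$ at which (E1) is strict for $i$.
* **(E3)** If $F_i(0)>0$, then $U_i(0)=u_i$.
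* **(E4)** $\sum_i(u_i+c_i\mathbb E[b_i])\le A$.

Note that $U_i(0)$ is a polynomial in $F(0)$.

**Lemma 1.** *Every weighted auction has an equilibrium. The following are equivalent: (i) $F$ is an equilibrium with profits $u$; (ii) (E1)–(E3) hold; (iii) (E1) and (E4) hold.*

**Theorem 1.** *Let $F$ be any equilibrium of a weighted auction, with profits $u$ and highest bid $\bar x$.*

1. *The range $[0,\bar x]$ splits into finitely many closed intervals, called phases. On each phase and for each $i$, either $F_i$ is constant or (E1) holds with equality throughout.*
2. *The function $\sum_ic_iF_i$ is semialgebraic.*
3. *Some equilibrium with semialgebraic CDFs has the same profits $u$ and the same function $\sum_ic_iF_i$.*

In the failure model, $\sum_ic_iF_i(x)$ is the expected number of submitted bids that are at most $x$. The individual CDFs of a given equilibrium need not be semialgebraic.

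**Example 1.** Let $S$ be $\{1,2\}$ or $\{1,3\}$, with equal probability. Every profile with $F_1(x)=x$ and $F_2(x)+F_3(x)=2x$ on $[0,1]$ is an equilibrium. There is a single phase, but bidders 2 and 3 can divide it between them in arbitrarily irregular ways.

### 4.2 Equilibria as Greedy Paths

Write $|z|=\sum_iz_i$. For a polynomial $\Psi$ on $\mathbb R^n$, put
$$h(z)=\max_i\partial_i\Psi(z),\qquad \sigma_i(z)=h(z)-\partial_i\Psi(z)\ge0 .$$
A *greedy path* is a coordinatewise nondecreasing map $z:[a,b]\to\mathbb R^n$ with $|z(\tau)|=\tau$, such that $z_i$ is locally constant wherever $\sigma_i(z(\tau))>0$. Such a path is Lipschitz. Hence $y=\Psi\circ z$ satisfies
$$y'(\tau)=h(z(\tau))\tag{2}$$
almost everywhere, and then everywhere, since the right side is continuous.

**Theorem 2.** *The domain of a greedy path of a polynomial splits into finitely many closed intervals with the following properties. On each, $y$ is semialgebraic, and for each $i$ either $z_i$ is constant or $\sigma_i(z)\equiv0$.*

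**Lemma 2.** *If two points of a compact semialgebraic set $Z$ are joined by a continuous nondecreasing path in $Z$, then they are joined by such a path that is also semialgebraic.*

*Proof of Theorem 1.* We may assume $\bar x>0$. The function $\tau(x)=\sum_ic_iF_i(x)$ is continuous, and we claim that it is strictly increasing on $[0,\bar x]$. Otherwise it is constant on some $[a,b]$ with $a<b<\bar x$ and $b$ maximal. Some $F_i$ is not constant near $b$, so $W_i(a)=W_i(b)=u_i+c_ib$. This violates (E1) at $a$.

Let $\xi$ be the inverse of $\tau$, and put
$$z_i(\tau)=c_iF_i(\xi(\tau)),\qquad \Psi(z)=P(z_1/c_1,\dots,z_n/c_n)-\sum_iu_iz_i/c_i .$$
Along this path, $\partial_i\Psi=(W_i-u_i)/c_i$. By (E1) and (E2), this is at most $\xi(\tau)$, with equality wherever $z_i$ is not locally constant. At every $\tau$, some coordinate is not locally constant. Hence $h(z(\tau))=\xi(\tau)$, and $z$ is greedy. Theorem 2 gives part 1. By (2) it also shows that $\xi=y'$ is semialgebraic, which gives part 2.

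For part 3, take an interval $[\tau_1,\tau_2]$ of the partition. Let $I$ be the set of $i$ with $\sigma_i(z)\equiv0$ on it. The other coordinates are constant there. This piece of the path lies in the compact semialgebraic set
$$Z=\{w:\ z(\tau_1)\le w\le z(\tau_2),\ \ h(w)=\xi(|w|),\ \ \sigma_i(w)=0\text{ for }i\in I\}.$$
Use Lemma 2 to replace it by a semialgebraic path $\tilde z$ in $Z$, parametrized by $|\tilde z|$. Do this on every interval. Put $\tilde F_i(x)=\tilde z_i(\tau(x))/c_i$ on $[0,\bar x]$, and $\tilde F_i=1$ beyond $\bar x$. The definition of $Z$ gives (E1) and (E2). Condition (E3) persists because $\tilde F(0)=F(0)$. ∎

### 4.3 Profits

**Theorem 3.** *For weighted auctions with rational data, there are algorithms that*

1. *output an exact equilibrium, as semialgebraic CDFs with real algebraic coefficients and algebraic profits;*
2. *decide whether some equilibrium has its profit vector in $C$, for any given closed semialgebraic set $C$ defined over $\mathbb Q$.*

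*Proof.* We run two searches in parallel.

The first enumerates all formulas $\phi(x,F;a)$ in the language of ordered fields, where $a$ is a tuple of parameters. Consider the statement that $\phi(\cdot,\cdot;a)$ defines a profile of CDFs satisfying (E1)–(E3) with $u\in C$. This is a first-order statement about $(a,u)$. By Tarski's theorem we can test whether it has a solution, and find an algebraic solution if it does. By Theorem 1, this search halts exactly when some equilibrium has $u\in C$. Taking $C=\mathbb R^n$ proves part 1.

The second search tests, for $N=1,2,\dots$, whether there are $u\in C$ and vectors $0\le F^0\le\dots\le F^N=\mathbf 1$ with
$$\partial_iP(F^k)\le u_i+c_i\frac{k\bar b}N\ \text{ for all }i,k,\qquad \sum_i\Bigl(u_i+\frac{c_i\bar b}N\sum_{k=1}^N(1-F_i^k)\Bigr)\le A .$$
It halts when a test fails.

An equilibrium with $u\in C$ passes every test, by taking $F^k=F(k\bar b/N)$. Conversely, suppose every test is passed. The step CDFs with values $F^k$ on $[k\bar b/N,(k+1)\bar b/N)$ satisfy (E1) exactly and (E4) up to $O(1/N)$. The vectors $u$ lie in $[0,A]^n$. Pass to a subsequence along which $u$ converges and the CDFs converge weakly. The limit has $u\in C$ and satisfies (E4). It satisfies (E1) at continuity points, and hence everywhere by right-continuity. By Lemma 1 it is an equilibrium.

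Thus exactly one of the two searches halts. ∎

In the failure model, an auctioneer who collects all bids earns $A-\sum_iu_i$. So one can decide whether some equilibrium gives her at least, at most, or exactly a given rational amount.

### 4.4 Private Information and Price Competition

**Corollary 1.** *Theorems 1 and 3 apply, with types as players, to every single-item all-pay auction with finitely many types and a common prior $\mu$ in which bidder $j$'s value has the form $v(t)\,v_j(t_j)$, with $v\ge0$ and $v_j>0$. This includes positive private values and pure common values.*

*Proof.* Treat each type $t_j$ of positive probability as a player, and divide its ex ante utility by $v_j(t_j)$. The result is a weighted auction with weights $\mu(t)v(t)$ and costs $\mu(t_j)/v_j(t_j)$. ∎

Next, let sellers with zero cost choose prices in $[0,1]$. A mass $\alpha_S$ of buyers considers the sellers in $S$ and buys from the cheapest, with ties split equally.

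**Corollary 2.** *In such a market, every equilibrium with positive revenues $r_1,\dots,r_n$ has finitely many phases. The same revenues arise in an equilibrium with semialgebraic price distributions.*

*Proof.* The price 0 is never used, so write prices as $1/(1+x)$. The equilibrium condition says that seller $i$'s demand is at most $r_i(1+x)$, with equality almost surely under her strategy. This is exactly the condition for an equilibrium of the weighted auction with $c=u=r$. Apply Theorem 1. ∎

## 5 False Beliefs

A real number is *computable* if a program approximates it to any requested accuracy. A map is computable if a program does the same for its value, given access to approximations of its argument.

**Theorem 4.** *From a program for a computable map $f:[0,1]^m\to[0,1]^m$, one can construct an auction with subjective failures and rational $p_{ij}\in[0,1)$, together with a rational $\varepsilon>0$ and $m$ designated bidders. The equilibrium profit vectors of these bidders are exactly*
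$$\Bigl\{\bigl(\tfrac12+\varepsilon(1+s_j)\bigr)_{j\le m}:\ f(s)=s\Bigr\}.$$
*In every equilibrium, bidder $j$'s parameter $s_j$ is also the value of some bidder's CDF at $0.3$, and some bidder has infinitely many support intervals, separated by suboptimal bids.*

The construction uses pairs of bidders with identical beliefs. A pair's bid distribution is a ratio formed from the distributions of the rivals it believes in, which provides arithmetic. A pair also skips dominated bids, which provides memory. Three memories in a cycle form a clock, and the clocks search for evidence that $f(s)\ne s$.

**Corollary 3.** *Among auctions with subjective failures and rational $p_{ij}\in[0,1)$:*

1. *Some auction has equilibria, but in each of them some bidder's profit, and some CDF value at a rational bid, are uncomputable.*
2. *It is undecidable whether some equilibrium gives a specified bidder at most a specified rational profit.*

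*Proof.* There is a computable map of $[0,1]^2$ into itself with no computable fixed point (Baigger, 1985, following Orevkov, 1963). It has fixed points by Brouwer's theorem. This gives part 1.

For part 2, take a Turing machine. Let $\beta=2^{-k}$ if it halts at step $k$, and $\beta=0$ if it never halts. The map $f(s)=s+\beta(1-s)$ is computable uniformly in the machine. The designated bidder can earn at most $\frac12+\varepsilon$ exactly when $0$ is a fixed point, that is, when the machine never halts. ∎

Some restriction on values is therefore needed in Corollary 1. Any auction with subjective failures can be rewritten with a common prior under which bidders participate independently with probability $\frac12$. One gives bidder $i$ the turnout-dependent value $2^{n-1}\prod_{j\in S\setminus\{i\}}p_{ij}\prod_{j\notin S}(1-p_{ij})$.

## 6 Conclusion and Discussion

The finite algebraic form of the equilibrium of Lewenberg et al. (2017) comes from the bidders' agreement about the odds. It survives every pattern of correlation, and it can be lost under disagreement even when failures are independent.

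Three questions remain open. First, we do not bound the number of phases in terms of $n$, so Theorem 3 has no time bound. Second, the replacement in Theorem 1 preserves the expected sum of the bids, but we do not show that it can preserve the expected highest bid. Third, Theorem 4 uses many bidders and many zero beliefs, and it would be interesting to know how little disagreement suffices.

## Appendix

### Proof of Lemma 1

**(i) ⇔ (iii).** In any profile, the bidders' utilities sum to $A-\sum_ic_i\mathbb E[b_i]$. With (1), this shows that an equilibrium satisfies (E1) and (E4). Conversely, (E1) bounds $i$'s utility from every bid by $u_i$. Then (E4) forces every bidder to attain her bound.

**(ii) ⇒ (i).** Positive bids never tie. So almost every bid of $i$ earns $u_i$, and no bid earns more.

**(i) ⇒ (ii).** It suffices to exclude an atom of some $F_i$ at a bid $x>0$, since the rest then follows from optimality. Such a bid is optimal, so (1) is an equality there. Thus ties at $x$ have zero weight for $i$, and $W_i(x-)=W_i(x)=u_i+c_ix$. By (E1), $W_i(y)<W_i(x-)$ for all $y<x$.

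Hence some $S\ni i$ with $\alpha_S>0$ satisfies
$$\prod_{j\in S\setminus\{i\}}F_j(y)<\prod_{j\in S\setminus\{i\}}F_j(x-)\quad\text{for all }y<x.$$
All these $F_j(x-)$ are positive, and some $j\in S\setminus\{i\}$ has optimal bids tending to $x$ from below. The atom of $i$ makes $W_j$ jump at $x$. Therefore $u_j\le W_j(x-)-c_jx<W_j(x)-c_jx$, contrary to (E1).

**Existence.** Simon and Zame (1990) prove the following. Suppose the strategy spaces are compact metric, and the payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Then some measurable selection from it has a mixed equilibrium.

Apply this to bids in $[0,\bar b+1]$, allowing each $\alpha_S$ to be divided arbitrarily among the highest bidders in $S$. The resulting profile satisfies (E4), as it would under any division. It satisfies (E1) for $x\le\bar b$, because a bidder can bid just above $x$. For $x>\bar b$, (E1) is trivial. So (iii) holds. ∎

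### Proof of Theorem 2

We use these standard facts (van den Dries, 1998; Basu et al., 2006).

* Sets defined by first-order formulas over the reals are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
* On some interval $(0,\delta)$, a semialgebraic function of one variable is $C^1$ and its derivative has constant sign.
* Finitely many semialgebraic sets and functions admit a common cylindrical decomposition into $C^1$ cells on which the functions are $C^1$.
* The relative boundary of a semialgebraic subset of $Z$ has smaller dimension than $Z$.

An *arc* is a semialgebraic map $\gamma:(0,\delta)\to\mathbb R^n_+$ with $|\gamma(\tau)|=\tau$. A semialgebraic subset of $\mathbb R^n_+\setminus\{0\}$ that accumulates at $0$ contains an arc. Each coordinate of an arc is nonnegative and tends to $0$. Hence, for small $\tau$,
$$\gamma_i\equiv0\ \text{ or }\ \gamma_i'>0,\qquad\text{and}\qquad(\Psi\circ\gamma)'=h(\gamma)-\sigma(\gamma)\cdot\gamma'.\tag{3}$$

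We first treat a greedy path with $a=0$ and $z(0)=0$, on a short interval $(0,\delta)$. We shrink $\delta$ finitely many times.

**Step 1: a planar picture.** Let $D$ be the set of points $(|w|,\Psi(w))$ with $w\ge0$ and $0<|w|<\delta$. Its vertical sections are compact intervals, and it contains the graph of $y$. For $(\tau,v)\in D$, choose semialgebraically a minimizer $\gamma(\tau,v)$ of $h$ on
$$\{w\ge0:\ |w|=\tau,\ \Psi(w)=v\}.$$
By (2),
$$y'(\tau)\ge h\bigl(\gamma(\tau,y(\tau))\bigr).\tag{4}$$

Decompose $D$ into the graphs of $C^1$ semialgebraic functions $g_0<\dots<g_r$ and the open bands between them. We can arrange three properties on each band: $\gamma$ is $C^1$; each $\partial_v\gamma_i$ has constant sign; and the numbers $\rho_i=-\partial_\tau\gamma_i/\partial_v\gamma_i$, where defined, have a constant order.

**Step 2: a monotone quantity on each band.** Fix a band. Differentiating $|\gamma|=\tau$ and $\Psi(\gamma)=v$ gives
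$$|\partial_\tau\gamma|=1,\quad|\partial_v\gamma|=0,\quad\nabla\Psi\cdot\partial_\tau\gamma=0,\quad\nabla\Psi\cdot\partial_v\gamma=1,$$
where $|\cdot|$ still denotes the sum of the coordinates. So some $\partial_v\gamma_i$ is negative. Among these indices, let $k$ minimize $\rho_i$, and put $\rho=\rho_k$. The index $k$ can be taken constant on the band.

Consider the set $J(\tau,v)=\{s\in\mathbb R:\partial_\tau\gamma+s\,\partial_v\gamma\ge0\}$. For small $\delta$, it is nonempty throughout the band. Otherwise it would be empty along the graph of some semialgebraic function $g$ on an interval $(0,\delta')$. But (3), applied to the arc $\gamma(\tau,g(\tau))$, puts $g'(\tau)$ in $J$ for small $\tau$.

Since $J$ is nonempty, its largest element is $\rho$. Thus $e=\partial_\tau\gamma+\rho\,\partial_v\gamma$ is a probability vector, and $\rho=\nabla\Psi\cdot e\le h(\gamma)$.

While the graph of $y$ is in the band, put $\ell(\tau)=\gamma_k(\tau,y(\tau))$. By (4),
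$$\ell'=\partial_v\gamma_k\cdot(y'-\rho)\le0 .$$

**Step 3: bands are crossed only upward.** The function $\gamma_k$ takes values in $[0,\tau]$ and is strictly decreasing in $v$. Let $\ell_{\rm lo}(\tau)$ and $\ell_{\rm up}(\tau)$ be its limits at the lower and upper edges of the band. They are semialgebraic and lie in $[0,\tau]$, so they are nondecreasing for small $\delta$. Moreover,
$$0\le\ell_{\rm up}(\tau)<\ell(\tau)<\ell_{\rm lo}(\tau)\le\tau .$$

Let $(\tau_1,\tau_2)\subseteq(0,\delta)$ be a maximal interval on which the graph of $y$ is in the band. We have $\tau_1>0$, because $\ell$ is positive, nonincreasing and at most $\tau$.

Suppose $y(\tau_1)$ lies on the upper edge. For each $v$ with $(\tau_1,v)$ in the band, $y(\tau)>v$ just after $\tau_1$. So $\ell(\tau_1+)\le\gamma_k(\tau_1,v)$. Letting $v$ tend to the upper edge gives, for $\tau\in(\tau_1,\tau_2)$,
$$\ell(\tau)\le\ell(\tau_1+)\le\ell_{\rm up}(\tau_1)\le\ell_{\rm up}(\tau),$$
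a contradiction. In the same way, if $\tau_2<\delta$ and $y(\tau_2)$ lies on the lower edge, then $\ell(\tau)\ge\ell_{\rm lo}(\tau_2)\ge\ell_{\rm lo}(\tau)$. This is also a contradiction.

So the graph of $y$ never enters a band from above and never leaves one downward. Each of the conditions $y\ge g_j$ and $y>g_j$, once true, therefore stays true as $\tau$ increases. Hence the graph stays in one cell for all small $\tau$. That cell is not a band, since $\tau_1>0$. Thus $y$ equals a semialgebraic function $g$ near $0$.

**Step 4: conclusion.** For small $\tau>0$, the point $z(\tau)$ lies in the semialgebraic set
$$\{w\ge0:\ \Psi(w)=g(|w|),\ h(w)=g'(|w|)\}.$$
Along any arc in this set, (3) gives $\sigma(\gamma)\cdot\gamma'=0$, and hence $\sigma(\gamma)\cdot\gamma=0$, for small $\tau$. So the points of this set with $\sigma(w)\cdot w>0$ do not accumulate at $0$. It follows that $\sigma_i(z(\tau))\,z_i(\tau)=0$ for all $i$ and all small $\tau$. Since $z_i$ is nondecreasing, either it vanishes near $0$ or $\sigma_i(z)$ does.

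Now take any point $z^*$ of any greedy path. Apply the above to $\Psi(z^*+\cdot)$ for the part of the path after $z^*$. Apply it to $-\Psi(z^*-\cdot)$ for the reversed part before $z^*$. Every point thus has one-sided neighborhoods with the required properties, and compactness gives a finite partition. ∎

### Proof of Lemma 2

We first prove a local claim. *If $Z\subset\mathbb R^n_+$ is compact and semialgebraic, then every $z\in Z$ close enough to $0$ is reached from $0$ by a continuous nondecreasing semialgebraic path in $Z$.*

We use induction on $d=\dim Z$. The claim is trivial for finite $Z$.

Let $M$ be the set of points near which $Z$ is a $d$-dimensional $C^1$ manifold. For a set $I$ of $d-1$ indices, let $M_I$ consist of those $z\in M$ for which $\{v\in T_zZ:v_I=0\}$ is a line spanned by a nonnegative vector.

Every nonzero $z\in M$ near $0$ has a nonzero nonnegative tangent vector. Otherwise the exceptions would contain an arc, contrary to (3). The pointed cone $T_zZ\cap\mathbb R^n_+$ then has an extreme ray, which is cut out by $d-1$ independent equations $v_i=0$. So $z$ lies in some $M_I$.

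Let $Z'$ be the union of $Z\setminus M$ and the relative boundaries of the sets $M_I$. It is compact and semialgebraic, with dimension less than $d$. The induction hypothesis covers its points near $0$.

Any other nonzero $z\in Z$ near $0$ lies in the relative interior $U$ of some $M_I$. On $U$ the map $w\mapsto w_I$ is a submersion, so $\{w\in U:w_I=z_I\}$ is a semialgebraic $C^1$ curve. Its component through $z$ is parametrized by $|w|$ over an open interval and is nondecreasing. The lower limit point of this component lies in the closure of $U$ but not in $U$, so it lies in $Z'$. The induction hypothesis joins it to $0$. This proves the claim.

For each point $z$ of the given path, apply the claim to $(Z-z)\cap\mathbb R^n_+$ and to $(z-Z)\cap\mathbb R^n_+$. This joins $z$ to all nearby later and earlier points of the path. By compactness, finitely many of these pieces join the two endpoints. ∎

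### Proof of Theorem 4

We add bidders step by step. Every belief that is not mentioned is $0$. Functions are considered on $[0,\frac12]$ unless stated otherwise. Write
$$X(x)=x+\tfrac12,\qquad \operatorname{env}R(x)=\inf_{x\le y\le1/2}R(y).$$
Let $\mathcal C$ be the set of continuous CDFs with $F(0)=0$ and $F(\frac12)=1$.

A *pair* consists of two bidders who assign each other a probability $q\in(0,1)$ and hold the same beliefs $p_j<1$ about everyone else. Put $\Pi=\prod_j(1-p_j+p_jF_j)$, with the product taken over the other bidders.

**Lemma 3 (pairs).** *The members of a pair both play best replies if and only if they use the same CDF $F$ and $G=1-q+qF$ satisfies*
$$G(x)=\min\Bigl\{1,\ \inf_{y\ge x}\frac{u+y}{\Pi(y)}\Bigr\},\qquad u=\max_{y\ge0}\bigl((1-q)\Pi(y)-y\bigr).$$
*In that case $G$ is continuous, $G(0)=1-q$, and $G(x)/(u+x)$ is nonincreasing.*

*Proof.* Suppose the members $a$ and $a'$ both play best replies. As in (1), $G_{a'}\Pi-x\le u_a$. Equality holds $F_a$-almost everywhere, and hence on the support of $F_a$, by upper semicontinuity. At the top $x$ of that support, $u_{a'}\ge\Pi(x)-x\ge u_a$. By symmetry the two profits equal a common value $u$.

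Put $R=(u+x)/\Pi$. On the support of $F_a$ we have $G_a\le R=G_{a'}$. Comparing each $x$ with the last support point at or below it gives $G_a\le G_{a'}$ everywhere. By symmetry, $G_a=G_{a'}=G$. A common atom would tie with positive probability and earn less than $u$. So $G$ is continuous and $G(0)=1-q$.

Since $G$ is nondecreasing and $G\le R$, we have $G(x)\le\inf_{y\ge x}R(y)$. If $G(x)<1$, the first support point at or above $x$ attains equality. At $x=0$ this gives the formula for $u$.

Conversely, define $G$ by the formula. Then $G(0)=1-q$. For $x\le y\le x'$ we have $R(y)\ge R(x')(u+x)/(u+x')$. So $G/(u+x)$ is nonincreasing, and $G$ is continuous. Since $R$ is lower semicontinuous, $G$ is locally constant wherever $G<R$. Since $F$ has no atoms, almost every bid earns $u$, and no bid earns more. ∎

The following special case is used repeatedly:

**(G)** Suppose $\Pi(\frac12)=1$, and $R=X/\Pi$ satisfies $R\ge R(0)$ and $R(0)<1$. Then the choice $q=1-R(0)$ gives $u=\frac12$, $G=\operatorname{env}R$ and $F\in\mathcal C$.

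Call a profile *consistent* if all members of all pairs play best replies.

To close feedback loops, we need a way to observe a bidder that behaves well whatever she does. A *reader* of bidder $j$, with rational parameter $0<p\le\frac1{20}$, consists of two pairs. The first assigns $j$ probability $p$ and has $q=q_1=1-\frac1{2(1-p)}$. The second assigns one member of the first pair probability $q_1$ and has $q=p$. The CDF $\hat F$ of the second pair is the reader's *output*.

**Lemma 4 (readers).** *In a consistent profile, $\hat F\in\mathcal C$ and $\hat F$ is $(2/p)$-Lipschitz, whatever $F_j$ is.*

*Suppose also that $F_j(0.05)=0$ and $F_j(\frac12)=1$. Then $\hat F(x)$ depends only on the values of $F_j$ on $[x,\frac12]$. It equals $F_j(x)$ whenever $F_j(y)-F_j(x)\le\frac{1-p}p(y-x)$ for all $y\ge x$.*

*Proof.* The first pair has $u\ge(1-q_1)(1-p)=\frac12$. So its function $G_1$ satisfies $G_1(\frac12)=1$, and $G_1/X$ is nonincreasing. By (G), $1-p+p\hat F=X/G_1$. This function is nondecreasing, and its ratio to $X$ is nonincreasing and at most 2. Hence it is 2-Lipschitz.

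Under the further assumptions, $u=\frac12$ and $G_1=\operatorname{env}\bigl(X/(1-p+pF_j)\bigr)$. The last inequality in the lemma ensures that this infimum is attained at $x$. ∎

A reader may be installed before the bidder it reads has been specified. We need three definitions.

* A *signal* is a Lipschitz function that may depend on the strategies of the bidders being read. Its values at $0$ and $\frac12$ must be fixed rationals, and its norm must be finite.
* The *norm* $\|\cdot\|$ is the sup norm plus the Lipschitz constant, maximized over those strategies.
* A signal is *built* if we can make it equal to $a+bF$ in every consistent profile, by adding pairs whose beliefs about outsiders concern only earlier pairs. Here $a$ and $b>0$ are rational, and $F\in\mathcal C$ is the CDF of a pair.

Reader outputs are built. By (G) with $\Pi=1$, so is $X$.

**Lemma 5 (arithmetic).** *There is a $\mathbb Q$-algebra $\mathcal R$ of signals with the following properties.*

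1. *It contains all built signals, and all continuous piecewise linear functions with rational data.*
2. *If $\eta\in\mathcal R$ has small enough norm, then $X+\eta$ is built and $1/(1+\eta)\in\mathcal R$.*
3. *If $T\in\mathcal R$, $T\ge0$, $T(0)=0$ and $T(\frac12)=1$, then a pair can be given the CDF $\operatorname{env}T$. In particular, $\operatorname{env}T\in\mathcal R$.*

*Proof.* A positive built signal is a rational multiple of a factor $1-p+pF$ with $p<1$. Repeated factors can be supplied by separate copies. Two uses of (G) therefore give this rule:

**(M)** If $H_1$ and $H_2$ are products of positive built signals, and $X/H_1$ and $H_1/H_2$ are strictly increasing, then $H_1/H_2$ is built.

Indeed, first take $\Pi$ proportional to $H_1$, and then take $\Pi$ proportional to $(X/H_1)H_2$.

Put $Y=X+10$. Say that $\eta$ is *carried* if $Y+\eta$ is built. In each use of (M) below, both required derivatives are bounded below by a positive constant when the perturbations vanish. So (M) applies when the perturbations have norm at most a small absolute constant $\kappa$.

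*Linear combinations.* Let $\eta_1$ and $\eta_2$ be carried, with norm at most $\kappa$, and let $k\in[-\frac12,\frac12]$ be rational. Put $f_1=Y+\eta_1$ and $f_2=Y+1+\eta_2$. By (M), $f_1/f_2$ is built, and so is the positive signal $f_1/f_2+k$. By (M) again, so is
$$f_2\cdot(f_1/f_2+k)=f_1+kf_2.$$
Hence $(\eta_1+k\eta_2)/(1+k)$ is carried.

Taking $\eta_2=0$ scales $\eta_1$ by any rational in $[\frac23,2]$. Taking $\eta_1=0$ and $k=-\frac12$ negates $\eta_2$. Let $\mathcal R$ be the set of rational multiples of carried signals of norm at most $\kappa$. By repeated scaling, every element of $\mathcal R$ of norm at most $\kappa$ is carried. By the case $k=\frac12$, $\mathcal R$ is closed under addition. It contains the rational constants.

*Products.* By (M), the signal
$$(Y+\eta_1)(Y+\eta_2)/Y=Y+\eta_1+\eta_2+\eta_1\eta_2/Y$$
is built. So $\mathcal R$ is closed under the operation $\eta_1*\eta_2=\eta_1\eta_2/Y$. If $H$ is built, then (M) shows that $Y(1+\epsilon H)$ is built for small rational $\epsilon>0$. So $YH\in\mathcal R$, and $H=(YH)*1\in\mathcal R$. In particular $Y^2\in\mathcal R$, and therefore $\eta_1\eta_2=(\eta_1*\eta_2)*Y^2\in\mathcal R$.

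A pair with $\Pi=1$ and $q\le\frac12$ has the CDF $\min\{1,x/q\}$. These functions and the constants span the piecewise linear functions. This proves part 1.

For part 2, $X+\eta=(Y+\eta)-10$ is built. By (M), so is $Y^2/(Y+Y\eta)=Y/(1+\eta)$. Multiply this by $1/Y=1*1$.

For part 3, take a small rational $q$. By part 2, $\Pi=X/(1-q+qT)$ is built. Now (G) gives $G=1-q+q\operatorname{env}T$. ∎

We now fix two continuous piecewise linear functions. The function $w$ is $0$ on $[0,0.2]$ and $1$ on $[0.3,0.5]$. The function $\chi$ is $1$ on $[0.2,0.3]$ and $0$ outside $(0.1,0.4)$. Both are linear on the remaining intervals.

On $(0.2,0.4]$ put $t=1/w$. Thus $t$ runs from $1$ to $\infty$ as the bid falls from $0.3$ to $0.2$. Let $\mathcal A$ be the ring of functions $t^e\eta$ on $(0.2,0.4]$, with $e\in\mathbb N$ and $\eta\in\mathcal R$. Write $\langle a\rangle$ for the distance from $a$ to the nearest integer.

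**Lemma 6 (clocks).** *Let $y=t^e\eta\in\mathcal A$ vanish on $[0.3,0.4]$ in every consistent profile. Take an integer $d>e$ and a large enough integer $K$, and put $\varphi=Kt^d+y$. By adding pairs, we can obtain $\omega[\varphi]\in\mathcal A$ such that, in every consistent profile,*
$$2\langle\varphi\rangle\le\omega[\varphi]\le16\langle\varphi\rangle\quad\text{on }(0.2,0.4].$$
*Every consistent profile of the earlier bidders extends to a consistent profile that includes the new ones.*

*Proof.* For large $K\ge100$, $\varphi$ equals $K$ on $[0.3,0.4]$ and increases strictly to infinity with $t$. By Lemma 5, the functions
$$\psi_\pm=\frac{w^d/K}{1+(w^{d-e}\eta\pm w^d)/K}$$
lie in $\mathcal R$. They are nonnegative, vanish on $[0,0.2]$, and equal $1/(\varphi\pm1)$ on $(0.2,0.4]$. Define
$$\theta(\mu)=\psi_-+2(1+\mu)\psi_+-2\mu .$$
On $(0.2,0.4]$, $\theta$ is affine in $\mu$ with slope $-B$, where $B=2\varphi/(\varphi+1)$. It satisfies
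$$\theta\Bigl(\frac1\varphi\Bigr)=\frac1{\varphi-1},\qquad\theta\Bigl(\frac1{\varphi-1}\Bigr)=\frac1{\varphi+1}.\tag{5}$$

*The intended behavior.* Take indices modulo 3. When $\varphi=N+r$, with $N\ge K$ an integer and $0\le r\le1$, put
$$\mu^*_N=\theta(1/N),\qquad\mu^*_{N+1}=\frac1N,\qquad\mu^*_{N+2}=\frac1{N+1}.$$
As $r$ goes from 0 to 1, (5) shows that $\mu_N^*$ falls from $1/(N-1)$ to $1/(N+2)$. So the three functions are continuous, nonincreasing in $\varphi$, and tend to 0. They are Lipschitz in $x$, with constant at most $\|\psi_-\|+4\|\psi_+\|$.

Put $\zeta_k=\theta(\mu^*_{k+1})-\mu_k^*$. Using (5), we find $\zeta_N=0$ and
$$\zeta_{N+1}=(1-r)\Bigl[\frac1{N(\varphi-1)}+\frac B{(N+1)\varphi}\Bigr],\qquad \zeta_{N+2}=r\Bigl[\frac{B^2}{N\varphi}-\frac1{(N+1)(\varphi+1)}\Bigr].\tag{6}$$
Both brackets lie between $2/\varphi^2$ and $4/\varphi^2$.

Let $\rho_k$ be the piecewise linear function that is $0$ on $[0,0.05]$, is $0.9$ on $[0.1,0.2]$, is $0.9+\mu_k^*(0.3)$ on $[0.3,0.4]$, and is $1$ at $0.5$. Put $F_k^*=0.9+\mu_k^*$ on $(0.2,0.4]$, and $F_k^*=\rho_k$ elsewhere. This is a Lipschitz CDF.

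*The construction.* Install three readers, with $p$ small enough that Lemma 4 reproduces each $F_k^*$. Call their outputs $0.9+\mu_k$, and put
$$T_k=(1-\chi)\rho_k+\chi\cdot\bigl(0.9+\theta(\mu_{k+1})\bigr).$$
Whatever the readers observe, $-0.9\le\mu_{k+1}\le0.1$, so $T_k\ge0$. By Lemma 5, we can give a pair the CDF $F_k=\operatorname{env}T_k$. Let reader $k$ read a member of this pair. Note that $F_k(0.05)=0$ and $F_k(\frac12)=1$ always hold.

*Existence.* If the readers observe $F^*$, then $T_k=F_k^*+\chi\zeta_k$ on $(0.2,0.4]$ and $T_k=F_k^*$ elsewhere. So $T_k\ge F_k^*$, with equality wherever $F_k^*$ is not locally constant. Hence $\operatorname{env}T_k=F_k^*$, and the profile is consistent.

*Uniqueness above $0.2$.* Every consistent profile has $F=F^*$ on $[0.4,0.5]$. Let $[x',0.5]$ be the largest interval on which they agree, and suppose $x'>0.2$. By Lemma 4, $\mu(x')=\mu^*(x')$. By (6), $\zeta_k(x')>0$ for some $k$.

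By continuity, $0.9+\theta(\mu_{k+1})>F_k(x')$ just to the left of $x'$. There, either $\chi=1$ or $\rho_k=F_k(x')$. So $T_k\ge F_k(x')$, and $F_k$ is constant just to the left of $x'$. The same argument applies to $F_k^*$, so $F_k=F_k^*$ there.

Both $\operatorname{env}$ and the readers look only at higher bids. It follows in turn that $F_{k-1}=F^*_{k-1}$ and $F_{k-2}=F^*_{k-2}$ on that neighborhood. This contradicts the choice of $x'$.

Thus $\zeta_k=\theta(\mu_{k+1})-\mu_k$ on $(0.2,0.4]$, and the right side belongs to $\mathcal R$. Put
$$\omega[\varphi]=\varphi^4(\zeta_0\zeta_1+\zeta_1\zeta_2+\zeta_2\zeta_0).$$
By (6), this lies between $4r(1-r)$ and $16r(1-r)$, which gives the stated bounds. ∎

Next install $m$ readers with $p=\frac1{20}$. They will read bidders $L_1,\dots,L_m$, who are specified at the end. Call their outputs $\hat s_1,\dots,\hat s_m$.

**Lemma 7 (tests).** *Let $g:[0,1]^m\to\mathbb R$ be computable. By adding clocks and pairs, we can obtain $V\in\mathcal R$ with $V(\frac12)=-\frac12$ and the following property. Suppose that, in a consistent profile, $\hat s$ equals a constant vector $s$ on $[0.2,0.4]$. Then $V(0.2)>0$ if $g(s)>0$, and $V(0.2)=0$ otherwise.*

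*Proof.* Let $E$ be the set of $(a_0,\dots,a_m)\in\mathbb N^{m+1}$ such that $g$ is positive on the box
$$\{s\in[0,1]^m:\ |a_0s_j-a_j|\le2\text{ for all }j\}.$$
The minimum of $g$ on a nonempty rational box is computable, so $E$ is computably enumerable.

The Davis–Putnam–Robinson–Matiyasevich theorem says that every such set is, effectively, the projection of the set of natural-number zeros of an integer polynomial (Matiyasevich, 1993). Let $D(a_0,\dots,a_N)$ be that polynomial for $E$. Choose an integer polynomial $\Lambda$, positive on $\mathbb R_+^{N+1}$, such that
$$|D(y)-D(a)|\le\tfrac12\Lambda(y)\|y-a\|_\infty\quad\text{whenever }y\ge0\text{ and }\|y-a\|_\infty\le\tfrac12 .$$

*A curve that approaches every lattice point.* Define $y_i=t\,\omega[K_it^{d_i}]\ge0$ successively for $i=0,\dots,N$. Each $y_i$ lies in $\mathcal A$ and vanishes on $[0.3,0.4]$. As a function of $t$, it has local Lipschitz constant $O(t^{e_i})$ for some $e_i$. Choose $d_i\ge2$ with $d_i\ge e_j+2$ for all $j<i$. Finally, choose $d\ge\max_ie_i+2$ and $K$ large enough for Lemma 6, and put
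$$\Omega=\omega[Kt^d]+\sum_i\omega[Kt^d+y_i].$$
Then $\Omega\ge\max_i\langle y_i\rangle$. When $Kt^d$ is an integer, we also have $\Omega\le16\sum_i\langle y_i\rangle$.

We claim that for each $a\in\mathbb N^{N+1}$ there is a sequence $t\to\infty$ along which $y\to a$ and $\Omega\to0$. Start from any large $t$, and treat $i=0,\dots,N$ in turn. Within $[t,t+2t^{1-d_i}]$, the number $K_it^{d_i}$ passes both an integer and a half-integer. So $y_i$ takes every value in $[0,t]$ there. Move $t$ to a point where $y_i=a_i$. This changes the earlier coordinates by $O(1/t)$. A last move, of size at most $t^{1-d}$, makes $Kt^d$ an integer and again changes $y$ by $O(1/t)$. This proves the claim.

*The test.* Put
$$Q=1-4D(y)^2-\sum_{j=1}^m(y_0\hat s_j-y_j)^2-\Lambda(y)\,\Omega\ \in\mathcal A .$$

Suppose $Q>0$ somewhere, and let $a$ be a lattice point nearest to $y$ there. Then $|D(y)|<\frac12$ and $|D(y)-D(a)|<\frac12$, so $D(a)=0$. Also $|a_0s_j-a_j|\le|y_0s_j-y_j|+1\le2$. Hence $g(s)>0$.

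Conversely, suppose $g(s)>0$. By Dirichlet's approximation theorem, there are natural numbers $a_0,\dots,a_m$, with $a_0$ arbitrarily large, such that $\sum_j(a_0s_j-a_j)^2<1$. For large $a_0$, continuity of $g$ puts this tuple in $E$. Extend it to a zero $a$ of $D$. Along the sequence given by the claim, $Q$ is eventually positive.

*Recording the result.* For large $e$, the function $\tilde Q=\chi w^eQ$, extended by zero, lies in $\mathcal R$. It vanishes outside $(0.2,0.4)$, and its maximum is positive exactly when $g(s)>0$. Let $\rho$ be piecewise linear, with value $0$ at $0$, value $\frac12$ on $[0.1,0.4]$, and value $1$ at $\frac12$. For small rational $\epsilon>0$, Lemma 5 gives
$$V=\tfrac12-\operatorname{env}(\rho-\epsilon\tilde Q)\in\mathcal R .$$
Then $V(0.2)=\epsilon\max\tilde Q$ and $V(\frac12)=-\frac12$. ∎

*Proof of Theorem 4.* Apply Lemma 7 to the functions $\pm(f_j(s)-s_j)$, obtaining $V_j^\pm$. Put $\Delta_j=V_j^+-V_j^-$, so that $\Delta_j(\frac12)=0$.

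Suppose $\eta\in\mathcal R$ has small norm and $\eta(\frac12)=0$. By Lemma 5, $X+\eta=1-p+pF$ for some pair's CDF $F\in\mathcal C$ and some rational $p\in(0,1)$. Add a single bidder who assigns probability $p$ to one member of that pair. She earns $\frac12+\eta(x)$ from a bid $x\le\frac12$, and less than $\frac12$ from any higher bid.

Create $L_j$ in this way, with
$$\eta=\varepsilon\bigl(\Delta_j-M\operatorname{dist}(x,\{0.2,0.5\})\bigr),$$
where $M>\|\Delta_j\|$ is an integer. Create the $j$-th designated bidder with $\eta=\varepsilon\chi(1+\hat s_j)$. One small rational $\varepsilon$ serves for all of them.

Consider any equilibrium. By the choice of $M$, bidder $L_j$ bids only $0.2$ or $0.5$. Let $s_j$ be her probability of bidding $0.2$, which is also the value of her CDF at $0.3$. By Lemma 4, $\hat s=s$ on $[0.2,0.4]$. By Lemma 7, $\Delta_j(0.2)$ has the sign of $f_j(s)-s_j$.

If $f_j(s)>s_j$, then $L_j$ strictly prefers $0.2$, so $s_j=1$. This is impossible, since $f_j\le1$. If $f_j(s)<s_j$, then $s_j=0$, which is also impossible. Thus $f(s)=s$. Since $\hat s_j$ is nondecreasing, the $j$-th designated bidder earns $\frac12+\varepsilon(1+s_j)$.

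Conversely, let $f(s)=s$, and let each $L_j$ bid $0.2$ with probability $s_j$ and $0.5$ otherwise. Assign strategies to the pairs in the order of construction, using Lemma 3 and the existence part of Lemma 6. Then $\Delta_j(0.2)=0$, so each $L_j$ is indifferent between her two bids. Let the designated bidders, whom nobody believes in, bid $0.3$. This profile is an equilibrium.

In every equilibrium, each clock has $F_k=F_k^*$ above $0.2$. This CDF increases on infinitely many intervals. By (6), $T_k>F_k$ between them, so the bids there are suboptimal.

Finally, the construction is effective. All endpoint values are known rationals, and upper bounds on all norms follow from the defining expressions. So every parameter that must be small or large can be computed. ∎
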